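# An Approximation Scheme with Exponent O(1/ε) for the Min-Max Starting Time Problem, and a Matching Conditional Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the min-max starting time problem, a sequence of $n$ jobs is distributed among $m$ identical machines, each machine runs its jobs in the order of the sequence, and the latest starting time is to be minimized. Epstein and Tassa gave an approximation scheme whose running time is a polynomial of degree $\Theta(\varepsilon^{-1}\log\varepsilon^{-1})$. We give a deterministic scheme with running time $O(n)+f(1/\varepsilon)\,m^{O(1/\varepsilon)}$. The order of this exponent is optimal, unless dominating sets of size $k$ in $N$-vertex graphs can be found in time $g(k)N^{o(k)}$. We also prove that there is no efficient approximation scheme (EPTAS) unless FPT = W[2]. All three results hold for makespan minimization in the linear hierarchical model as well. Assuming FPT ≠ W[2], this gives a negative answer to Schwarz's question on an EPTAS for tree-hierarchical machines.

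## 1 Introduction

An office has closed its doors with $n$ customers inside, each holding a numbered ticket and needing a known amount of service. The customers have to be divided among $m$ counters, and every counter calls its own customers by increasing ticket number. The waiting room can be locked once everybody has been called. How should the customers be divided so that this happens as early as possible?

This is the min-max starting time problem. It was introduced in an on-line setting by Epstein and van Stee [7]. Epstein and Tassa [8] observed that the off-line problem is strongly NP-hard and designed a polynomial time approximation scheme (PTAS) for it. Their scheme rounds the jobs to $\Theta(\varepsilon^{-1}\log\varepsilon^{-1})$ sizes and keeps an exact counter for each size. The degree of its running time is of the same order.

Without the order constraint the problem is equivalent to makespan minimization [8]. It then has an *efficient* PTAS (EPTAS), that is, one with running time $f(1/\varepsilon)n^{O(1)}$ for a computable $f$ [1]. It is natural to ask how much the order constraint really costs.

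The same question arises in the *linear hierarchical model*, also known as scheduling with inclusive processing sets. There each job is restricted to a suffix $M_k,\dots,M_m$ of the machines, and the makespan is minimized. A PTAS for this model appears in the journal version of [8] and in the work of Ou, Leung and Li [17]. Later schemes cover release times [15], nested and tree-hierarchical restrictions [6, 16, 19], and restrictions of bounded rankwidth [11]. We know of no earlier scheme of degree $o(\varepsilon^{-1}\log\varepsilon^{-1})$ for any of these problems. Schwarz [19] left open the existence of an EPTAS for tree-hierarchical restrictions, which include the linear ones.

We prove the following, both for the min-max starting time problem and for the linear hierarchical model.

* A $(1+\varepsilon)$-approximation can be computed deterministically in time
$$O(n)+2^{O(\varepsilon^{-1}\log^2(2/\varepsilon))}\,m^{O(1/\varepsilon)}$$
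(Theorems 1 and 2, Corollary 1).
* There is no EPTAS unless FPT = W[2] (Theorem 4(a)).
* A scheme with running time $f(1/\varepsilon)n^{o(1/\varepsilon)}$ would solve $k$-Dominating Set in time $g(k)N^{o(k)}$. For every $\alpha>0$, it would also decide CNF formulas with $\nu$ variables and clauses of any length in time $2^{\alpha\nu}$ times a polynomial (Theorem 4(b)).

We do not rely on the Exponential Time Hypothesis, which recent preprints claim to refute. The consequences above contradict hypotheses that are listed in [12] as not known to be ruled out.

The scheme keeps exact counters for only $O(1/\varepsilon)$ wide classes of sizes, and it counts the finer sizes within a class approximately. Approximate counts may cause a machine to receive jobs of the right class but the wrong size. The main step shows that the jobs can be distributed so that this happens *at most once per machine*.

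Several ingredients come from earlier work. We use dual approximation [10], and our treatment of small jobs adapts the prefix sum argument of [8]. Size classes of fixed additive width were used by Buchem et al. [4]. Approximate counters on a tree of logarithmic depth were used by Lampis [13]. Rounding with one exceptional job per machine goes back to Lenstra, Shmoys and Tardos [14]. The lower bound passes through integer programs with a path-like structure, whose hardness is known in related forms [2, 9]. Its new part is a simulation of such programs by jobs whose sizes are only linear in the width.

We now define the problem formally. The input is a sequence $J$ of jobs with positive sizes $p_1,\dots,p_n$, and $m<n$ machines $M_1,\dots,M_m$. An assignment $A$ maps jobs to machines. The job of largest index on a machine is its *final* job. The value $T(A)$ is the maximum, over the machines, of the total size of the non-final jobs on the machine. The optimal value is $T^o(J)$, or simply $T^o$.

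We allow empty machines. This does not change the optimum, since moving a job to an empty machine delays no job. Running times count arithmetic operations at unit cost.

Section 2 describes the scheme, and Section 3 proves the lower bounds.

## 2 A Faster Polynomial Time Approximation Scheme

Throughout this section $0<\varepsilon\le 1$, $K=\lceil 20/\varepsilon\rceil$ and $\delta=1/K$. The set $\mathbb N$ contains $0$, and $\|x\|$ is the sum of the entries of a vector $x$.

### Preprocessing the small jobs

Given $\theta>0$, call a job *small* if its size is less than $\theta$, and *large* otherwise. Scan the small jobs in order and collect them in groups, closing a group as soon as its total size reaches $\theta$. Every group has total size less than $2\theta$, and only the last group may have total size less than $\theta$.

Replace each group by one job, placed at the position of the group's last member. Its size is the total size of the group, raised to $\theta$ if necessary. Denote the new sequence by $J_\theta$. All its jobs have size at least $\theta$.

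**Proposition 1.** *We have $T^o(J_\theta)\le T^o(J)+4\theta$. Conversely, an assignment $A'$ of $J_\theta$ can be turned in linear time into an assignment $A$ of $J$ with $T(A)\le T(A')+\theta$.*

*Proof.* Take an optimal assignment of $J$, and number its nonempty machines so that their final jobs satisfy $f_1<\dots<f_r$. Let $\sigma(i)$ be the total size of the small jobs of index at most $i$. Let $\tau_k$ be the total size of the small jobs on $M_1,\dots,M_k$. Then $\tau_0=0$, $\tau_r=\sigma(n)$ and $\tau_k\le\sigma(f_k)$.

Leave the large jobs in place. Send the group with last member $i$ to the machine $M_k$ for which $\tau_{k-1}<\sigma(i)\le\tau_k$. Then $i\le f_k$, since otherwise $\sigma(i)\ge\sigma(f_k)+p_i>\tau_k$.

The groups sent to $M_k$ are consecutive, and their total size is at most $\tau_k-\tau_{k-1}+2\theta$. Raising the last group adds at most $\theta$. So the total load of $M_k$ grows by at most $3\theta$. If $f_k$ is large, it remains final, and its starting time grows by at most $3\theta$. If $f_k$ is small, the old total load was at most $T^o(J)+\theta$, and the new one is at most $T^o(J)+4\theta$.

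For the converse, put the members of each group on the machine of that group. A large final job remains final. If a group was final, its last member becomes final, and its other members have total size less than $\theta$. ∎

### Discretizing the jobs and the counters

In this subsection and the next, we fix a sequence of $N>m$ jobs, all of size at least $\delta$. Our aim is to find an assignment of value at most $(1+\delta)^2$ whenever one of value at most $1$ exists.

Let $\xi_i=\delta(1+\delta)^{i-1}$ for $1\le i\le q$, where $q$ is the largest index with $\xi_q\le1$. Thus $q=O(K\log K)$. We use the following terms.

1. A job of size $p\le1$ has *type* $i$, and *rounded size* $\xi_i$, if $\xi_i\le p<(1+\delta)\xi_i$. Jobs of size greater than $1$ have no type.
2. The *class* of type $i$ is $\lfloor K\xi_i\rfloor\in\{1,\dots,K\}$. Rounded sizes in the same class differ by less than $\delta$.
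3. For $x\in\mathbb N^q$, the *class sum* $x[c]$ is the sum of $x_i$ over the types $i$ of class $c$.
4. A *configuration* is a vector $x\in\mathbb N^q$ with $\sum_i x_i\xi_i\le1$. It satisfies $\|x\|\le K$.

Put
$$H=\lceil\log_2N\rceil,\qquad \gamma=\frac1{4HK},\qquad B=(N+1)^K(10KH^2)^q, \tag{1}$$
and let $X$ be the set of vectors in $\mathbb N^q$ whose class sums are all at most $N$.

**Proposition 2.** *In time $B\cdot(NK)^{O(1)}$ one can construct a set $R\subseteq X$ with $|R|\le B$ such that every $x\in X$ has a representative $\bar x\in R$ with*
$$\bar x[c]=x[c]\ \text{ for all } c,\qquad \frac{x_i}{1+\gamma}\le\bar x_i\le(1+\gamma)x_i\ \text{ for all } i. \tag{2}$$
*If $\|x\|\le K$, then $\bar x=x$.*

*Proof.* Partition $\{0,\dots,N\}$ into *cells*: the set $\{0\}$, and the nonempty intersections with the intervals $[(1+\gamma)^j,(1+\gamma)^{j+1})$, $j\ge0$. There are at most $2+(2/\gamma)\ln N\le10KH^2$ cells.

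The *signature* of $x\in X$ consists of its $K$ class sums and the cells of its $q$ entries. There are at most $B$ candidate signatures. Cells are intervals of integers. Hence a candidate is attained exactly when each class sum lies between the sum of the lower ends and the sum of the upper ends of the cells in that class. In that case we find a vector attaining it by starting at the lower ends and raising entries.

Let $R$ contain one vector for each attained signature. Then (2) holds. If $\|x\|\le K$, then (2) gives $|\bar x_i-x_i|\le\gamma K<1$, so $\bar x=x$. ∎

### Plans and assignments

Build a binary tree of height $H$ with leaves $1,\dots,N$ from left to right, in which every inner node has two children. We define an acyclic directed graph $G$ with two vertices $v^\uparrow,v^\downarrow$ for each node $v$. An inner node $v$ with left child $l$ and right child $r$ contributes five arcs:
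$$l^\uparrow\to v^\uparrow,\qquad r^\uparrow\to v^\uparrow,\qquad l^\uparrow\to r^\downarrow,\qquad v^\downarrow\to l^\downarrow,\qquad v^\downarrow\to r^\downarrow. \tag{3}$$
For a leaf $j$ we call $j^\uparrow$ a *source* and $j^\downarrow$ a *sink*. All other vertices are *junctions*.

A path from a source to a sink climbs the tree, crosses from a left child to its sibling, and descends. Therefore a path from $j^\uparrow$ to $f^\downarrow$ exists if and only if $j<f$. Every path in $G$ contains at most $2H$ junctions.

Suppose that each arc $e$ has a label $x^e\in\mathbb N^q$. We write $\mathrm{in}(u)$ and $\mathrm{out}(u)$ for the sums of the labels on the arcs that enter and leave a vertex $u$. A *plan* consists of a set $F$ of at most $m$ jobs, together with labels $x^e\in R$, that satisfy two conditions.

**(P1)** If $j\in F$, then $\mathrm{out}(j^\uparrow)=0$ and $\mathrm{in}(j^\downarrow)$ is a configuration. If $j\notin F$, then job $j$ has a type, $\mathrm{out}(j^\uparrow)$ is the unit vector of that type, and $\mathrm{in}(j^\downarrow)=0$.

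**(P2)** For every junction $u$, class $c$ and type $i$,
$$\mathrm{in}(u)[c]=\mathrm{out}(u)[c],\qquad \mathrm{in}(u)_i\ge(1-2\gamma)\,\mathrm{out}(u)_i .$$

**Proposition 3.** *If some assignment has value at most $1$, then a plan exists.*

*Proof.* Let $F$ be the set of final jobs. Every non-final job $j$ has a type. Send it along a path from $j^\uparrow$ to $f^\downarrow$, where $f$ is the final job of its machine. Label each arc by the numbers of jobs of each type that traverse it. These labels lie in $X$, satisfy (P1), and give $\mathrm{in}(u)=\mathrm{out}(u)$ at every junction.

Now replace each label by its representative. An arc incident to a source or a sink carries at most $K$ jobs, so its label is unchanged and (P1) persists. Condition (P2) follows from (2), because $(1+\gamma)^{-2}\ge1-2\gamma$. ∎

The next proposition is the main step of the scheme.

**Proposition 4.** *Given a plan, one can compute an assignment $A$ with $T(A)\le(1+\delta)^2$ in time $(NK)^{O(1)}$.*

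*Proof.* For $f\in F$ let $h_f=\|\mathrm{in}(f^\downarrow)\|\le K$ and $h'_f=\max\{h_f-1,0\}$. We first deliver $h_f'$ jobs of the requested types to each $f$. We then complete the assignment using the class sums.

*An auxiliary network.* Take disjoint copies $G_1,\dots,G_q$ of $G$, and give arc $e$ capacity $x^e_i$ in $G_i$. Join a new vertex $s$ to all copies of all sources. For each $f\in F$, join all copies of $f^\downarrow$ to a new vertex $t_f$. These arcs have unbounded capacity. Finally, join each $t_f$ to a new vertex $t$ by an arc of capacity $h'_f$. We claim that some $s$–$t$ flow saturates all arcs entering $t$.

*A fractional flow.* Fix a type $i$, and put $M(u)=\max\{\mathrm{in}(u)_i,\mathrm{out}(u)_i\}$. Start $\mathrm{in}(f^\downarrow)_i$ random walkers at each sink $f^\downarrow$ of $G_i$. A walker at a sink or junction $u$ moves backwards along each entering arc $e$ with probability $x_i^e/M(u)$. With the remaining probability it is lost. A walker that reaches a source stops there.

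The expected number of walkers that visit a sink or junction $u$ is at most $M(u)$, and the expected number that traverse an arc $e$ is at most $x^e_i$. This follows by induction in reverse topological order. The first bound holds at the sinks. The first bound at $u$ implies the second on the arcs entering $u$. The second bound on the arcs leaving a junction implies the first at that junction. In particular, no walker visits a sink or junction with $M(u)=0$.

No walker is lost at a sink. By (P2), a walker at a junction is lost there with probability at most $2\gamma$. So each walker is lost with probability at most $2H\cdot2\gamma=1/K$. Over all types, $h_f$ walkers start at the copies of $f^\downarrow$. The expected number of them that reach a source is at least
$$h_f(1-1/K)\ge h'_f .$$

On every source–sink path of every $G_i$, send flow equal to the expected number of walkers that traverse this whole path backwards. This respects the capacities in $G_i$. For each $f$, scale down the paths ending at copies of $f^\downarrow$ so that they carry exactly $h'_f$ in total. Extending the paths to $s$ and $t$ proves the claim.

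*Integral flows.* All finite capacities are integers. So a maximum flow computation yields an integral flow that saturates the arcs entering $t$. Let $y_i(e)\le x^e_i$ be its value on arc $e$ of $G_i$. For each class $c$ define
$$z_c(e)=\sum_{i\text{ of class }c}\bigl(x^e_i-y_i(e)\bigr).$$
These are nonnegative integers. The flows $y_i$ are conserved at all junctions, and by (P2) so are the class sums. Hence each $z_c$ is conserved at all junctions. As $G$ is acyclic, we can decompose every $y_i$ and every $z_c$ into source–sink paths of unit flow. Altogether, exactly $\|x^e\|$ of these paths use arc $e$.

*The assignment.* By (P1), exactly one path starts at $j^\uparrow$ if $j\notin F$, and none if $j\in F$. Exactly $h_f$ paths end at $f^\downarrow$ for $f\in F$, and no path ends elsewhere. A path of $y_i$ starts at a job of type $i$. A path of $z_c$ starts at a job whose type has class $c$.

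Give each $f\in F$ its own machine, and put on it the jobs whose paths end at $f^\downarrow$. All of them precede $f$, so $f$ is final. If $h_f=0$, it starts at time $0$.

Otherwise, the $h_f-1$ jobs delivered by the flows $y_i$ realize the configuration $\mathrm{in}(f^\downarrow)$, except for one missing job of some type $i^*$. By the definition of $z_c$, the one remaining path belongs to $z_c$ for the class $c$ of $i^*$. Its job therefore has rounded size less than $\xi_{i^*}+\delta$. So the rounded sizes of the non-final jobs sum to at most $1+\delta$, and their true sizes sum to at most $(1+\delta)^2$. ∎

### The algorithm

**The Main Loop**

1. Let $\Lambda$ be the total size of all jobs except the $m$ largest, divided by $m$. Compute $J'=J_{\delta\Lambda}$, and let $n'$ be its length.
2. For every job size $P$ in $J'$ and every integer $0\le i\le\lceil\log_{1+\delta}n'\rceil$:
   * (a) Set $U=P(1+\delta)^i/(1-4\delta)$.
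   * (b) Compute $(J')_{\delta U}$, divide its sizes by $U$, and run the core algorithm on the result.
   * (c) If an assignment is returned, convert it to an assignment of $J'$ by Proposition 1.
3. Convert the best assignment of $J'$ found to an assignment of $J$ by Proposition 1, and output it.

**The Core Algorithm**

The input is a sequence of $N$ jobs of size at least $\delta$. If $N\le m$, each job gets its own machine. Otherwise there are three steps.

*Step 1: The representatives.* Construct $R$ and $G$.

*Step 2: Searching for a plan.* Under (P1) the labels determine $F$, since $j\in F$ exactly when $\mathrm{out}(j^\uparrow)=0$.

Let $v$ be an inner node, and let $\lambda\in R^5$ be a labelling of its five arcs (3). Consider the extensions of $\lambda$ to the arcs of the inner nodes below $v$ that satisfy (P1) and (P2) at all proper descendants of $v$. Let $\mu(v,\lambda)$ be the least number of leaves below $v$ that such an extension puts in $F$, or $\infty$ if there is no such extension.

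The conditions at a child $v'$ of $v$ involve only the arcs of $v$ and of $v'$. Hence $\mu(v,\lambda)$ is a sum of two terms, one for each child $v'$.

* If $v'$ is a leaf, the term is $1$ if $\lambda$ satisfies (P1) with $v'\in F$, it is $0$ if $\lambda$ satisfies (P1) with $v'\notin F$, and it is $\infty$ otherwise.
* If $v'$ is an inner node, the term is the minimum of $\mu(v',\lambda')$ over those $\lambda'\in R^5$ that, together with $\lambda$, satisfy (P2) at both vertices of $v'$.

Compute these values bottom up. A plan exists if and only if some labelling $\lambda$ at the root satisfies (P2) at both root vertices and has $\mu(\mathrm{root},\lambda)\le m$. If there is no plan, report failure.

*Step 3: From the plan to an assignment.* Recover a plan by backtracking, and apply Proposition 4.

### Performance estimates

**Theorem 1.** *The algorithm runs in time $O(n)+2^{O(\varepsilon^{-1}\log^2(2/\varepsilon))}\,m^{O(1/\varepsilon)}$. The hidden constants are absolute.*

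*Proof.* With linear time selection, Step 1 of the main loop and the conversion in its Step 3 take time $O(n)$.

At most $m$ jobs of $J'$ contain one of the $m$ largest jobs of $J$. Every other job of $J'$, except perhaps the last group, accounts for at least $\delta\Lambda$ of the remaining total size $m\Lambda$. Hence every call of the core algorithm has
$$N\le n'\le m(K+1)+1 .$$

There are $(mK)^{O(1)}$ calls, and each takes time $B^{10}(mK)^{O(1)}$. By (1),
$$\log B=O\bigl(K\log N+K\log^2K+K\log K\log H\bigr).$$
We have $2\log K\log H\le\log^2K+\log^2H$ and $\log^2H=O(\log N)$. Therefore $\log B=O(K\log m+K\log^2K)$, which gives the bound. ∎

**Theorem 2.** *For every $0<\varepsilon\le1$, the algorithm outputs an assignment $A$ with $T(A)\le(1+\varepsilon)T^o$.*

*Proof.* At most $m$ jobs are final, so $0<\Lambda\le T^o$. By Proposition 1, the value $T'=T^o(J')$ satisfies
$$0<(1-\delta)T^o\le T'\le(1+4\delta)T^o .$$

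Let $P$ be the size of the largest non-final job in an optimal assignment of $J'$. Then $P\le T'\le n'P$. So in some iteration $T'\le(1-4\delta)U\le(1+\delta)T'$. In that iteration, Proposition 1 shows that $(J')_{\delta U}$ has optimum at most $T'+4\delta U\le U$.

By Propositions 3 and 4, the core algorithm then returns an assignment whose value, in the original scale, is at most $(1+\delta)^2U$. The two conversions add at most $\delta U+\delta\Lambda$. Hence $T(A)\le\psi(\delta)T^o$, where
$$\psi(\delta)=\frac{(1+3\delta+\delta^2)(1+\delta)(1+4\delta)}{1-4\delta}+\delta .$$
The power series of $\psi$ has nonnegative coefficients, so $\psi$ is convex on $[0,1/20]$. Since $\psi(0)=1$ and $\psi(1/20)<2$, we get $\psi(\delta)\le1+20\delta\le1+\varepsilon$. ∎

**Corollary 1.** *Makespan minimization in the linear hierarchical model has a $(1+\varepsilon)$-approximation algorithm with the running time of Theorem 1.*

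*Proof.* This model reduces to the min-max starting time problem, as shown in the journal version of [8]. For completeness, here is a reduction. Let $S$ be the total size of the jobs. For $k=1,\dots,m$, list the jobs whose allowed machines are $M_k,\dots,M_m$, followed by a *separator* of size $3S$.

If all separators are final, call the machine of the $k$-th separator $M_k$. Such assignments correspond exactly to the feasible hierarchical schedules, and $T(A)$ is the makespan. Any other assignment has value at least $3S>2T^o$, so it is not returned by the scheme. ∎

## 3 A Lower Bound on the Exponent

We reduce from constraint satisfaction. An instance $\Phi$ has variables with values in $\{1,\dots,D\}$ and an ordered list of constraints. Each constraint is given by a set of variables and an explicit list of allowed tuples. The size $|\Phi|$ counts $D$ in unary.

A variable is *active* from the first constraint that contains it to the last, inclusive. The *width* of $\Phi$ is the largest number of variables that are active at one constraint.

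### From constraints to equations

Consider a system of equations
$$\sum_j c_{ej}x_j=d_e\quad(e\in E),\qquad x_j\in\{0,1\}, \tag{4}$$
with nonnegative integer data written in unary. Put $C_e=\sum_jc_{ej}$. We require $C_e\ge1$ and $d_e\le C_e$. The *span* of equation $e$ is the smallest interval containing all $j$ with $c_{ej}>0$. The system has $W$ *tracks* if its equations are divided into $W$ sets, each consisting of equations with pairwise disjoint spans.

**Proposition 5.** *From an instance $\Phi$ of width $w$ one can compute in polynomial time a system (4) with $2w+1$ tracks that is solvable if and only if $\Phi$ is satisfiable.*

*Proof.* Introduce an unknown $x_{t,\beta}$ for every allowed tuple $\beta$ of the $t$-th constraint, and order the unknowns by $t$. For every $t$ write the equation $\sum_\beta x_{t,\beta}=1$. For every variable $u$, and every two successive constraints $t<t'$ among those containing $u$, write
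$$\sum_\beta\beta(u)\,x_{t,\beta}+\sum_{\beta'}\bigl(D-\beta'(u)\bigr)\,x_{t',\beta'}=D .$$
Equations of the first kind select one tuple for each constraint. Those of the second kind say that the selected tuples agree on $u$. This proves the equivalence.

If some equation has $d_e>C_e$, then $\Phi$ is unsatisfiable, and we output the single equation $2x_1=1$ instead. Otherwise $C_e\ge d_e\ge1$ for all $e$.

An unknown $x_{t,\beta}$ lies in the span of one equation of the first kind. It lies in at most two spans of the second kind for each variable active at $t$, and in no others. Greedy coloring of the spans by their left ends therefore gives $2w+1$ tracks. ∎

### From equations to items and bins

A *filling instance* is a list of items and bins in which the total size of the items equals the total capacity of the bins. A *filling* puts every item into a bin that appears later in the list, so that every bin is exactly full.

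Given a system (4) with $W$ tracks, let $Q=18W+4$. The item sizes are
$$a_s=5Q+s,\qquad b_s=6Q+2s,\qquad r_{g,s}=8Q+3g+s\qquad(s\in\{0,1\},\ 0\le g\le2W).$$
A *$0$-bin* has capacity $13Q+1$. For $1\le g\le2W$, a *$g$-bin* has capacity $19Q+3g+2$. All capacities are less than $20Q$.

**Lemma 1.** *The multisets of items that exactly fill a $0$-bin are $\{a_s,r_{0,1-s}\}$ for $s=0,1$. For $g\ge1$, those that exactly fill a $g$-bin are $\{a_s,b_{1-s},r_{g,s}\}$ for $s=0,1$.*

*Proof.* A bin holds at most three items. Their remainders modulo $Q$ sum to at most $3(6W+1)<Q$. So the multiples of $Q$ and the remainders must match separately. The only way to write $13$ with terms from $\{5,6,8\}$ is $5+8$, and the only way to write $19$ is $5+6+8$.

A full $0$-bin thus holds items $a_s$ and $r_{g',s'}$ with $s+3g'+s'=1$. This means $g'=0$ and $s'=1-s$.

A full $g$-bin holds items $a_s$, $b_{s'}$ and $r_{g',s''}$ with $s+2s'+s''-2=3(g-g')$. The left side lies in $[-2,2]$, so $g'=g$ and $s+2s'+s''=2$. This means $s''=s$ and $s'=1-s$. ∎

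The list has one block for each unknown $x_j$, in order of $j$. The block of $x_j$ has four parts. In them, $g\in\{1,\dots,W\}$ denotes the track of the equation $e$.

1. For each equation $e$ whose span begins at $j$: $d_e$ pairs of items $r_{g,1},r_{W+g,0}$, and $C_e-d_e$ pairs of items $r_{g,0},r_{W+g,1}$.
2. The items $a_0,a_1,r_{0,0},r_{0,1}$, followed by a $0$-bin.
3. For each equation $e$, a sequence of $c_{ej}$ *rounds*. A round consists of the items $b_0,b_1$, then a $g$-bin, then the items $a_0,a_1$, then a $(W+g)$-bin.
4. A $0$-bin.

The list has polynomial length. The items of part 2 have total size $26Q+2$, which is the capacity of two $0$-bins. In a round of equation $e$, the capacity of the bins exceeds the size of the items by $16Q+3(W+2g)+1$. This is the size of one pair of $e$ in part 1. Equation $e$ has $C_e$ rounds and $C_e$ pairs in all. Hence the total size equals the total capacity.

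**Proposition 6.** *This instance has a filling if and only if (4) is solvable.*

*Proof.* Fill the bins in order. Call an item *waiting* if it has appeared and has not been used. Suppose that no item $a_s$, $b_s$ or $r_{0,s}$ is waiting when the block of $x_j$ begins. This is true for the first block.

By Lemma 1, the first $0$-bin of the block leaves $a_s$ and $r_{0,1-s}$ waiting, for a bit $s$ that may be chosen freely. Call $s$ the *value* of the block. The rest of the block is then forced:

* In a round, the $g$-bin must use $a_s$. So it takes $\{a_s,b_{1-s},r_{g,s}\}$ and leaves $b_s$.
* The $(W+g)$-bin must use $b_s$. So it takes $\{a_{1-s},b_s,r_{W+g,1-s}\}$ and leaves $a_s$ again.
* The last $0$-bin takes $a_s$ and $r_{0,1-s}$, and our supposition holds for the next block.

Thus, up to exchanging equal items, the only choices are the values of the blocks. Each round of $e$ in a block of value $s$ consumes one pair $r_{g,s},r_{W+g,1-s}$.

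Suppose that $x$ solves (4), and give the block of $x_j$ the value $x_j$. Exactly $\sum_jc_{ej}x_j=d_e$ rounds of $e$ lie in blocks of value $1$. So the rounds of $e$ consume exactly the pairs of $e$, all of which appear before them. This is a filling.

Conversely, take a filling, and let $x_j$ be the value of the $j$-th block. Consider the equations of track $g$ in the order of their spans. All rounds of one equation precede the pairs of the next, and every equation has as many rounds as pairs. By induction, the $g$-bins of equation $e$ use precisely the items $r_{g,0}$ and $r_{g,1}$ listed for $e$. Counting the items $r_{g,1}$ gives $\sum_jc_{ej}x_j=d_e$. ∎

### From items and bins to jobs

**Theorem 3.** *From a constraint satisfaction instance $\Phi$ of width $w\ge1$ one can compute in polynomial time an instance of the min-max starting time problem with integer sizes, and an integer $T=O(w)$, such that $T^o\le T$ if and only if $\Phi$ is satisfiable. The same holds for makespan minimization in the linear hierarchical model.*

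*Proof.* Apply Propositions 5 and 6 with $W=2w+1$. Let $T=40Q$, and let $m$ be the number of bins. Turn each item into a job of the same size. Replace each bin of capacity $c$ by a *blocker* of size $T-c>T/2$, followed by a *separator* of size $T+1$.

Given a filling, put the contents of the $k$-th bin, the $k$-th blocker and the $k$-th separator on $M_k$. This assignment has value $T$.

Conversely, let $T(A)\le T$. All $m$ separators must be final, so we may number the machines so that $M_k$ has the $k$-th separator. No machine holds two blockers, so each holds exactly one. The $k$-th blocker comes after the first $k-1$ separators, so it lies on one of $M_k,\dots,M_m$. As this holds for every $k$, it lies on $M_k$.

The items on $M_k$ therefore precede the $k$-th bin, and their total size is at most its capacity. Since the total size equals the total capacity, every bin is exactly full.

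For the hierarchical model, delete the separators. Allow a job on $M_k,\dots,M_m$ if the first separator after it was the $k$-th. The same argument applies. ∎

**Theorem 4.** *Consider approximation schemes for the min-max starting time problem, or for makespan minimization in the linear hierarchical model. Let $|I|$ be the input length, and let $f$ be computable.*

*(a) A scheme with running time $f(1/\varepsilon)|I|^{O(1)}$ implies FPT = W[2].*

*(b) A scheme with running time $f(1/\varepsilon)|I|^{o(1/\varepsilon)}$ implies each of the following, for some computable $g$:*

* *constraint satisfaction instances of width $w$ can be solved in time $g(w)|\Phi|^{o(w)}$;*
* *$k$-Dominating Set on $N$ vertices can be solved in time $g(k)N^{o(k)}$;*
* *for every $\alpha>0$, satisfiability of CNF formulas $\varphi$ with $\nu$ variables can be decided in time $2^{\alpha\nu}|\varphi|^{O(1)}$, where the degree of the polynomial may depend on $\alpha$.*

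*Proof.* Run the scheme on the instance of Theorem 3 with $\varepsilon=1/(T+1)$. All values are integers and $(1+\varepsilon)T<T+1$. So the output has value at most $T$ exactly when $\Phi$ is satisfiable. Since $1/\varepsilon=\Theta(w)$, this decides $\Phi$ in time $g(w)|\Phi|^{O(1)}$ in case (a), and in time $g(w)|\Phi|^{o(w)}$ in case (b).

Now consider the following task. Given sets $S_{t,i}$, choose $u_1,\dots,u_k$ so that for every $t$ there is an $i$ with $u_i\in S_{t,i}$. For each $t$ introduce a variable $s_t\in\{1,\dots,k\}$ and the $k$ binary constraints "$s_t\ne i$ or $u_i\in S_{t,i}$". When they are listed by increasing $t$, these constraints form an instance of width at most $k+1$.

For $k$-Dominating Set, the $u_i$ are vertices and $S_{t,i}$ is the closed neighborhood of vertex $t$. This problem is W[2]-complete [5]. This proves (a) and the second statement of (b).

For satisfiability, split the variables into $k$ nearly equal groups, as in [18]. Let $u_i$ be a truth assignment to group $i$, and let $S_{t,i}$ consist of those that satisfy clause $t$. Then $|\Phi|\le(k\,2^{\lceil\nu/k\rceil}|\varphi|)^{O(1)}$. For a sufficiently large constant $k$, depending on $\alpha$, the time $g(k+1)|\Phi|^{o(k)}$ is at most $2^{\alpha\nu}|\varphi|^{O(1)}$. ∎

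## 4 Concluding Remarks

Suffixes of $M_1,\dots,M_m$ form a nested family. They are also the paths to the root when the machines form a path rooted at $M_m$. Hence Theorem 4 applies to nested and to tree-hierarchical restrictions, and it answers the question in [19] negatively unless FPT = W[2]. We have not extended the upper bound to those two models.

Theorem 4(a) also holds with W[$t$] in place of W[2], for every $t$. List Coloring parameterized by pathwidth is W[$t$]-hard for all $t$ [3, Section 4.1]. Listing its constraints along a path decomposition of width $w-1$ gives an instance of width at most $w$.

Two questions remain open. One is the best constant in the exponent $O(1/\varepsilon)$. The other is whether the factor $2^{O(\varepsilon^{-1}\log^2(2/\varepsilon))}$ in Theorem 1 can be reduced to $2^{O(1/\varepsilon)}$.
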